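# A Nearly Logarithmic Approximation Algorithm for the λ-Edge-Connected k-MST Problem for Every Fixed λ

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $\lambda$-connected $k$-MST problem asks for a cheapest subgraph in which each of $k$ terminals, chosen by the algorithm, has $\lambda$ edge-disjoint paths to a root. The case $\lambda=1$ is the $k$-MST problem. For every fixed $\lambda$ we give a deterministic polynomial-time algorithm with performance ratio $O(\log n\log\log n)$ on general $n$-node undirected graphs with non-negative costs. The best published ratio known to us, already for $\lambda=2$, is $O(\log n\log k)$. The algorithm is a dynamic program that remembers only two terminals per subproblem, whatever the value of $\lambda$. Its analysis uses a counting argument of the kind found in percolation theory.

We also give conditional lower bounds for every fixed $\lambda\ge3$. No constant ratio is possible if the Small-Set Expansion Hypothesis holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Our ratio is optimal up to a factor $O((\log\log n)^2)$ if a sparse planted subgraph problem is hard on average.

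## 1 Introduction

Let $G=(V,E)$ be an undirected graph with non-negative edge costs $c$, a root $r$ and a set of terminals. Parallel edges are allowed, but each edge can be bought only once. In the *$\lambda$-connected $k$-MST problem* we seek a subgraph of minimum cost in which at least $k$ terminals each have $\lambda$ edge-disjoint paths to $r$. The root counts towards $k$ if it is a terminal. Other vertices may be used on the paths and need not be $\lambda$-connected themselves. The unrooted problem, which asks for $k$ pairwise $\lambda$-edge-connected terminals, is solved by trying every root.

Blum, Ravi and Vempala [4] showed that for $\lambda=1$ the freedom to choose the terminals costs only a constant factor. They first find a tree with a good ratio of cost to size, and trim it if it is too large. For $\lambda\ge3$ trimming breaks down: a sparse random graph has a cheap 3-edge-connected core, but all of its small subgraphs are nearly forests. We show that, for fixed $\lambda$, the whole problem can be solved with essentially the single logarithmic loss that this example suggests.

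**Previous work**

The ratio for $k$-MST was lowered to 2 by Garg [9] and to below 1.943 by Gholami et al. [10]. Lau, Naor, Salavatipour and Singh [13] introduced higher connectivity. They require the entire subgraph to be $\lambda$-edge-connected, which agrees with our definition for $\lambda\le2$ and is more restrictive for $\lambda\ge3$. They obtained the ratio $O(\log n\log k)$ for $\lambda=2$, and related large $\lambda$ to the densest $k$-subgraph problem. Chekuri and Korula [7] obtained the same ratio for 2-vertex-connectivity. Safari and Salavatipour [18] gave a constant ratio for complete graphs with metric costs.

Gupta, Krishnaswamy and Ravi [11] brought low-stretch spanning trees to such problems for $\lambda=2$; see also Nutov [15]. Chen, Laekhanukit, Liao and Zhang [8] obtained polylogarithmic ratios for the related group connectivity problem.

**Main result**

**Theorem 1** *For every fixed $\lambda\ge2$, the $\lambda$-connected $k$-MST problem has a deterministic polynomial-time algorithm with performance ratio $O(\log n\log\log n)$.*

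The exponent of the running time does not depend on $\lambda$. Our bound on the constant in the ratio is very large: a tower of height $O(\lambda)$.

A *clustered tree* is a spanning tree $T$ of $G$ together with a laminar family of vertex sets, called clusters. The family contains $V$ and all singletons, and each cluster induces a subtree of $T$. For an edge $e$ of $G$, let $\rho(e)$ be the diameter in $T$ of the smallest cluster containing both ends of $e$. Write $\rho(H)=\sum_{e\in H}\rho(e)$. Most of our work goes into the following statement.

**Theorem 2** *Fix $\lambda\ge2$. Given a clustered tree, one can find in polynomial time a solution of cost $O\big(c(H)\log(2k)+\rho(H)\big)$, where $H$ is any connected feasible solution.*

The two losses in Theorem 2 add. One comes from halving the number of terminals $\log k$ times, and the other from the tree. This is why Theorem 1 has only one logarithm.

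**Theorem 3** *Fix $\lambda\ge3$.*

*(i) If the Small-Set Expansion Hypothesis holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the $\lambda$-connected $k$-MST problem has no polynomial-time constant-factor approximation.*

*(ii) Fix $a>0$. A polynomial-time algorithm with ratio $o(\log n/\log\log n)$ would distinguish, with probability $1-o(1)$, the random graph $G(n,(\ln n)^a/n)$ from the same graph with a copy of $G(\lfloor\sqrt n\rfloor,4\lambda/\sqrt n)$ added on a random vertex set.*

The task in (ii) is a sparse version of the dense-versus-random problem of [3]. We know of no efficient algorithm for it when $a$ is large, but its hardness is an average-case assumption.

Section 2 describes the algorithm and Section 3 proves Theorem 2. Section 4 constructs the trees needed for Theorem 1. Section 5 proves Theorem 3.

## 2 Algorithm

We may assume that $G$ is connected. Say that a vertex $v$ is *linked* to a set $Z$ in a subgraph $X$ if every vertex set that contains $v$ and avoids $Z$ is left by at least $\lambda$ edges of $X$. This holds trivially if $v\in Z$. Otherwise it says that $X$ has $\lambda$ edge-disjoint paths from $v$ to $Z$.

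Being linked is transitive: if $v$ is linked to $Z$ and every vertex of $Z$ is linked to $Z'$, then $v$ is linked to $Z'$. Let $D(v,Z)$ be the least cost of a subgraph linking $v$ to $Z$, or $\infty$ if there is none. It is computed by a minimum-cost flow.

### 2.1 Overview

List the terminals in a preorder of $T$. A subproblem consists of an interval of this list and one or two terminals in it, called *anchors*. It asks for a given number of terminals of the interval to be linked to the anchors. To merge two neighboring subproblems, we keep at most two of their anchors and link the others to those we keep.

One anchor would not be enough. If $\lambda=2$ and the optimum is a long cycle, linking one terminal to another costs the whole cycle. Linking a terminal to two others on either side of it is cheap.

The main point is that two anchors suffice for every $\lambda$. Take three consecutive anchors, and buy the part of the optimum near them together with the subtree of $T$ spanning that part. Suppose none of the three is now linked to the other two. Then the optimum locally splits into three long branches, and each branch occupies only a few intervals of the preorder. We show that a bounded-degree graph with a linear order on its nodes can fork in this way at only a small fraction of its nodes.

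### 2.2 Description

The algorithm is given in Figure 1. Its table has an entry $F(I,Z,j)$ for each interval $I$, each $Z\subseteq I$ of size one or two, and each $1\le j\le k$.

```
1  List the terminals in a preorder of T. Call the whole list I*.
2  Set F(I,{t},1) = 0 for every interval I and every t in I.
   Set all other entries to infinity.
3  For each interval I, in order of increasing length:
4     For each split of I into intervals I1, I2, each pair of
      entries (I1,Z1,j1), (I2,Z2,j2) with j1 + j2 <= k, and each
      set Z of one or two elements of Z1 ∪ Z2:
5        Lower F(I,Z,j1+j2), if possible, to
         F(I1,Z1,j1) + F(I2,Z2,j2) + Σ_{v in Z1 ∪ Z2} D(v,Z).
6  Choose Z minimizing F(I*,Z,k) + Σ_{v in Z} D(v,{r}).
7  Output the union of the flows that make up this value.
```

Figure 1: The algorithm for a given tree $T$.

By transitivity and induction, a finite entry $F(I,Z,j)$ pays for a subgraph in which $j$ terminals of $I$ are linked to $Z$. These terminals are distinct because $I_1$ and $I_2$ are disjoint. Hence the output is feasible and costs at most the value in step 6. The running time is polynomial.

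## 3 Analysis

We first reduce a solution to a bounded-degree graph whose size is proportional to the current number of anchors. We then count forks, and finally bound the value of the table.

### 3.1 A bounded-degree skeleton

We use two standard facts.

* Let $s$ be a vertex of degree at least four in a 2-edge-connected multigraph. Then some two edges $su,sv$ can be replaced by an edge $uv$ without changing the edge-connectivity between any two vertices other than $s$ (Mader [14]).
* In a connected multigraph with a set of pairwise $\lambda$-edge-connected vertices, call a vertex set *tight* if it separates two of them and is left by exactly $\lambda$ edges. There is a laminar family of tight sets whose cut vectors span the cut vectors of all tight sets (the uncrossing lemma of Jain [12]).

**Lemma 1** *Let $\lambda\ge2$, and let $A$ be a set of $m\ge2$ vertices that are pairwise $\lambda$-edge-connected in $H$. There are a multigraph $H'$ and a map $\pi:V(H')\to V(H)$ with the following properties.*

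*(a) Each edge $uv$ of $H'$ is assigned a trail of $H$, possibly empty, from $\pi(u)$ to $\pi(v)$. These trails are edge-disjoint.*

*(b) Each $a\in A$ has a copy in $H'$ that is mapped to $a$. The copies are pairwise $\lambda$-edge-connected in $H'$.*

*(c) $V(H')$ is partitioned into at most $5\lambda m$ connected parts, each left by at most $2\lambda$ edges. Each copy is a part by itself.*

**Proof.** Join a new copy of each $a\in A$ to $a$ by $\lambda$ parallel edges with empty trails. Delete edges as long as (b) is preserved, and discard isolated vertices. The result is 2-edge-connected. If a vertex other than a copy has degree two, suppress it. If it has degree at least four, apply Mader's theorem. In both cases concatenate the trails and start again.

Each step reduces the number of edges. At the end, copies have degree $\lambda$, all other vertices have degree three, and every edge leaves a tight set. By the uncrossing lemma, every edge leaves a member of one laminar family of tight sets.

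The members of this family contain at most $2m$ different sets of copies, and members with the same copies form a chain. Keep the smallest and the largest member of each chain. Delete the at most $4\lambda m$ edges leaving kept sets, and let the parts be the remaining components. There are at most $4\lambda m+1$ of them.

A one-vertex part has degree at most $2\lambda$. A larger part contains an edge that leaves a member of some chain, but leaves neither its smallest member $Y$ nor its largest member $Y'$. The part therefore lies in $Y'\setminus Y$. This set contains no copy, and no kept set splits it. So every edge leaving the part leaves $Y$ or $Y'$, and there are at most $2\lambda$ such edges. ■

### 3.2 Counting forks

Let $\Lambda$ be a graph whose nodes are linearly ordered. Let $B(z,p)$ be the set of nodes within $p$ steps of $z$. Call $z$ a *$(b,R)$-fork* if the nodes of $B(z,R)$ can be colored, and at most $b$ of them marked, so that:

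* **(F1)** adjacent unmarked nodes have the same color;
* **(F2)** when $B(z,R)$ is read in order, the color changes at most $b$ times;
* **(F3)** for each of three different colors, some path in $B(z,R)$ leads from $B(z,1)$ to a node at distance $R$ from $z$, and all its unmarked nodes have that color.

The next lemma is modeled on the Burton–Keane count of trifurcations in percolation [5]. Their count needs large sets to have small boundaries, which fails in expanders. Here the linear order takes over that role.

**Lemma 2** *For all integers $\Delta\ge2$, $b\ge1$ and every $\epsilon>0$ there is an $R$ such that, in any ordered graph of maximum degree at most $\Delta$, at most an $\epsilon$ fraction of the nodes are $(b,R)$-forks.*

**Proof.** Define
$$p_0=1,\qquad q_i=\lceil 2\Delta^{2p_i+1}/\epsilon\rceil,\qquad p_{i+1}=6p_i+2q_i,\qquad R=p_{4b}.$$
Suppose that more than $\epsilon N$ of the $N$ nodes are forks, and fix a coloring and marking for each. Let $t_i(z)$ be the last node of $B(z,p_i)$ in the order.

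Call an index $i\in\{0,\dots,4b-1\}$ *quiet* for a fork $z$ if both of the following hold:

* $B(z,p_{i+1})\setminus B(z,p_i)$ has no marked node;
* all nodes of $B(z,R)$ from $t_i(z)$ to $t_{i+1}(z)$ in the order have the same color.

Each mark and each color change rules out at most one index. So some index $i$ is quiet for at least half of the forks. Fix it, write $p=p_i$ and $q=q_i$, and call $B(z,p)$ the *core* of $z$. For these forks, (F1) gives:

> $(*)$ A connected subset of $B(z,p_{i+1})$ that avoids the core of $z$ has a single color in the coloring of $z$.

Greedily choose a set $Z$ of these forks with disjoint cores. Each choice excludes at most $\Delta^{2p+1}$ nodes, so $|Z|\,q>N$.

For $z\in Z$, take two paths from (F3) whose colors differ from the color of $t_i(z)$. Follow each path, starting just after its last node in the core of $z$. Stop after $q$ nodes, or earlier on entering the core of another member of $Z$. Call the nodes traversed a *ray* of $z$. They are unmarked, so they have the color of the path. A ray is *free* if it enters no core. There are $2|Z|$ rays in all.

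We claim that no two rays enter the same core and no two free rays meet. Suppose that a ray $Q$ of $z$ and another ray $Q'$ of $z'$ violate this. Let $Y$ be their union, together with the core they enter, if any. Then $Y$ is connected, avoids the cores of $z$ and $z'$, and is adjacent to both. Moreover, $Y$ and both cores lie within distance $6p+2q=p_{i+1}$ of each of $z$ and $z'$.

If $z=z'$, then $Y$ has two colors, contradicting $(*)$. Otherwise assume by symmetry that $t_i(z)<t_i(z')$, and use the coloring of $z$. Applying $(*)$ to $Y$ together with the core of $z'$ shows that $t_i(z')$ has the color of $Q$. But $t_i(z)<t_i(z')\le t_{i+1}(z)$, so $t_i(z')$ has the color of $t_i(z)$. These colors differ, which proves the claim.

Thus at least $|Z|$ rays are free. They are disjoint and have $q$ nodes each, so $N\ge|Z|\,q>N$, a contradiction. ■

### 3.3 Upper bound

Fix a clustered tree and the preorder used by the algorithm. A *window* of a vertex set $A$ is a set of three or four elements that are consecutive in $A$ under the preorder.

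**Lemma 3** *For every $\lambda\ge2$ there is an integer $\gamma$ with the following property. Let $A$ be a set of $m$ pairwise $\lambda$-edge-connected vertices of a connected subgraph $H$. Among any $m/6$ or more disjoint windows of $A$, some window $Y$ has a two-element subset $Z$ with*
$$\sum_{v\in Y}D(v,Z)\le\gamma\Big(\frac{c(H)}{m}+\sigma_m\Big),$$
*where $\sigma_m$ is the $\lceil m/\gamma\rceil$-th largest of the values $\rho(e)$, $e\in H$.*

**Proof.** Take $R$ from Lemma 2 with $\Delta=2\lambda+3$, $b=30\lambda$ and $\epsilon=1/(120\lambda)$. Put $\beta=\Delta^{R+1}$ and $\gamma=240\beta$.

Apply Lemma 1, and let the parts be the nodes of a graph $\Lambda$. Two nodes are adjacent if an edge of $H'$ joins them, or if they are copies of members of the same given window. The degrees are at most $\Delta$, so a ball of radius $R$ has at most $\beta$ nodes. The *position* of a node is the image under $\pi$ of one fixed vertex in it. Order the nodes by the preorder of their positions, breaking ties arbitrarily.

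The *center* of a window is the copy $z$ of its first element. Its *gadget* $X$ is the union of

* the trails of all edges of $H'$ that have an end in a node of $B(z,R)$, and
* the smallest subtree of $T$ containing the positions of all nodes of $B(z,R)$.

We discard three groups of at most $m/24$ windows each.

*Forks.* Discard the windows whose center is a $(b,R)$-fork. There are at most $5\lambda m\epsilon=m/24$.

*Expensive trails.* Each trail belongs to at most $2\beta$ gadgets. Discard the windows whose trails cost more than $48\beta\,c(H)/m$ in total. There are at most $m/24$.

*Expensive subtrees.* Call $e\in H$ *long* if $\rho(e)>\sigma_m$. The number $L$ of long edges is less than $m/\gamma$. The maximal clusters of diameter at most $\sigma_m$ partition $V$; call them *cells*. Only long edges of $H$ join different cells, so $A$ meets at most $L+1$ cells.

Cells are disjoint subtrees, so no two of them alternate in the pattern $xyxy$ along the preorder. A sequence on $L+1$ symbols without this pattern changes symbol at most $2L$ times. Hence at most $2L$ of the windows meet more than one cell.

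Call a node *spoiled* if it is a copy in such a window, or if it contains an end of an edge of $H'$ whose trail has a long edge. There are at most $10L$ spoiled nodes. Discard the at most $10L\beta\le m/24$ windows whose ball contains one. For every other window, adjacent nodes of its ball have their positions in the same cell. All these positions then lie in one cell, and the subtree costs at most $\beta\sigma_m$.

Since $3m/24<m/6$, some window $Y$ remains. Its center $z$ is not a fork, and its gadget satisfies
$$c(X)\le48\beta\,c(H)/m+\beta\sigma_m .$$

We claim that *among any three elements of $Y$, one is linked in $X$ to the set formed by the other two*. Suppose this fails for $v_1,v_2,v_3$. For each $i$, let $U_i\subseteq V$ be an inclusion-minimal minimum cut in $X$ that contains $v_i$ and avoids the other two. Fewer than $\lambda$ edges of $X$ leave $U_i$. The three sets are disjoint, because the cut function $d_X$ satisfies
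$$d_X(U\setminus U')+d_X(U'\setminus U)\le d_X(U)+d_X(U').$$

Give color $i$ to the vertices of $U_i$ and color $0$ to the rest of $V$. A vertex of $H'$ takes the color of its image, and a node of $B(z,R)$ takes the color of its position. Fewer than $3\lambda$ edges of $X$ have ends of different colors. We show that $z$ is a fork.

A depth-first tour of the subtree in $X$ visits the positions in preorder and traverses each edge twice. So the color changes fewer than $6\lambda$ times along $B(z,R)$. This is (F2).

Consider the edges of $H'$ that have an end in the ball and whose ends differ in color. Their trails are edge-disjoint, so there are fewer than $3\lambda$ of them. Mark the nodes of the ball that contain their ends. Next consider the windows whose members in the ball do not all have one color. Each such window accounts for its own color change, so there are fewer than $6\lambda$ of them. Mark their members in the ball. We have made at most $30\lambda$ marks. Parts are connected, so all vertices of an unmarked node have the same color, and (F1) follows.

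For (F3), let $K$ be the set of vertices of $H'$ reachable from the copy of $v_i$ through vertices of color $i$ that lie in nodes of the ball. Suppose $K$ meets no node at distance $R$ from $z$. Then every edge leaving $K$ ends at a vertex of another color, so its trail contains an edge of $X$ leaving $U_i$. Fewer than $\lambda$ edges leave $K$, although $K$ separates two copies. This contradicts Lemma 1(b). Hence $K$ reaches distance $R$, and the nodes it meets contain the path required for color $i$.

So $z$ is a fork, a contradiction. This proves the claim.

Use the claim to remove one element of $Y$, and once more if three remain. By transitivity, each removed element is linked in $X$ to the remaining pair $Z$. Hence $\sum_{v\in Y}D(v,Z)\le2c(X)$. ■

**Proof of Theorem 2.** Choose $k$ terminals that are linked to $\{r\}$ in $H$. They are pairwise $\lambda$-edge-connected in $H$. Divide the list $I^*$ into $k$ intervals, each containing one of them as its anchor. We describe a sequence of merges, each allowed by step 5.

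Suppose there are at least two intervals and $m$ anchors in all. Pair the first interval with the second, the third with the fourth, and so on. There are at least $m/2$ intervals, hence at least $m/6$ pairs. If some pair has only two anchors, merge it at no cost. Otherwise the anchors of each pair form a window, and we merge the pair given by Lemma 3.

Every merge that costs anything reduces $m$. The total cost of the merges is therefore at most
$$\sum_{m=3}^{k}\gamma\Big(\frac{c(H)}m+\sigma_m\Big)\le\gamma\,c(H)\ln k+\gamma^2\rho(H),$$
since each value of $\lceil m/\gamma\rceil$ occurs at most $\gamma$ times. Linking the last anchors to $\{r\}$ in step 6 costs at most $2c(H)$. ■

## 4 Completion

It remains to make $\rho(H)$ small. We may assume that all costs are positive. Indeed, we first test whether the zero-cost edges contain a solution. If they do not, raising their cost to $1/|E|$ times the least positive cost at most doubles the optimum.

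The construction below is the petal decomposition of Abraham and Neiman [1], with the region growing rule of Seymour [19]. Their theorem is stated for distances in $T$, whereas we need the larger quantity $\rho$. We therefore include a proof.

**Lemma 4** *There is an $\alpha=O(\log n\log\log n)$ such that, given positive edge weights $\mu$, one can find in polynomial time a clustered tree with $\sum_e\mu_e\rho(e)\le\alpha\sum_e\mu_ec_e$.*

**Proof.** A call of the recursion receives a connected vertex set $X$, which becomes a cluster, a vertex $o\in X$, and a path $P$ in $G[X]$ starting at $o$. Edges of $P$ have length $c_e/2$ and other edges have length $c_e$. Let $d(\cdot,\cdot)$ be the resulting distance in $G[X]$, and write $d(v)=d(o,v)$. We maintain that $P$ is a shortest path. The call returns a spanning tree $T$ of $G[X]$ that contains $P$ and satisfies
$$d_T(o,v)\le4d(v)\quad\text{for all }v\in X,\tag{1}$$
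where $d_T$ uses the true costs. The first call has $X=V$ and a one-vertex path. A call with $|X|=1$ returns at once.

*The split.* Let $M=\max_v d(v)$. We choose a path $Q$ and an open interval $J$.

* Case A: $P$ has length less than $3M/4$. Let $Q$ be a shortest path from $o$ to a farthest vertex, and let $J=(3M/4,M)$.
* Case B: otherwise. Let $Q=P$ and $J=(M/2,3M/4)$.

Define
$$\mathrm{ex}(p,v)=d(p)+d(p,v)-d(v),\qquad f(v)=\max_{p\in Q}\big(d(p)-2\,\mathrm{ex}(p,v)\big).$$
The function $f$ changes by at most $4c_e$ along an edge $e$. Since $\mathrm{ex}(p,v)\ge\max\{0,2(d(p)-d(v))\}$, we have $f(v)\le d(v)$, with equality on $Q$.

For a threshold $\theta\in J$, chosen below, let $W=\{v:f(v)\ge\theta\}$. The path $Q$ enters $W$ by an edge $yx$ with $d(y)<\theta\le d(x)$, and then stays in $W$. In Case A, $P$ avoids $W$. Recurse on $(W,x,Q\cap W)$ and on $(X\setminus W,o,P\setminus W)$, and join the two trees by $yx$.

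*Proof of (1).* If $u$ lies on a shortest path from $o$ to $v$, then $f(v)\ge f(u)$. So $X\setminus W$ is connected and keeps its distances from $o$, which gives (1) outside $W$.

Let $v\in W$, and let $p$ attain $f(v)$. Then $p\in Q\cap W$. A shortest path from $p$ to $v$ stays in $W$, because $\mathrm{ex}(p,\cdot)$ does not decrease along it. Its length is at most $d(v)-d(p)+(d(p)-\theta)/2$. In particular $W$ is connected. Let $d'$ be the distance from $x$ in the call on $W$. The path $Q\cap W$ is a shortest path in that call.

In Case A the edges of $Q\cap W$ have just been halved, so $d'(v)\le d(v)-(d(x)+\theta)/2$. Therefore
$$d_T(o,v)\le4d(y)+\big(d(x)-d(y)\big)+4d'(v)\le4d(v).$$
In Case B we have $d'(v)\le d(v)-d(x)+M/4$. The tree contains $P$, so $d_T(o,x)=2d(x)$. Therefore
$$d_T(o,v)\le4d(v)-2d(x)+M\le4d(v).$$
This proves (1). It follows that every edge between $W$ and $X\setminus W$ has $\rho(e)\le8M$.

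*The threshold.* Scale $\mu$ so that $\sum_e\mu_ec_e=n$. Let $\mathrm{vol}(Y)$ be $|Y|$ plus the sum of $\mu_ec_e$ over the edges inside $Y$, and put $\nu=\mathrm{vol}(X)\le2n$. Summing over the edges $e=uv$ with $u\in W$ and $v\in X\setminus W$, define $\partial(\theta)=\sum\mu_e$ and
$$g_1(\theta)=\mathrm{vol}(W)+\sum\mu_e\frac{f(u)-\theta}4,\qquad g_2(\theta)=\mathrm{vol}(X\setminus W)+\sum\mu_e\frac{\theta-f(v)}4 .$$
Then $g_1+g_2\le\nu$, $g_1$ is non-increasing and $g_2$ is non-decreasing. Away from the values of $f$, both have slope $\partial(\theta)/4$ in absolute value.

One of the two functions, say $g$, is at most $\nu/2$ on one half of $J$, an interval of length $M/8$. On that interval $\ln\ln(\nu/g)$ is monotone and varies by at most $\ell=1+\ln\ln(2n)$. So some $\theta$ there satisfies
$$8M\,\partial(\theta)\le256\,\ell\,g\ln(\nu/g).$$
Between consecutive values of $f$, $\partial$ is constant and $g$ is linear. Hence such a $\theta$ can be found in polynomial time, up to a constant factor for rounding.

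By induction, the edges inside $X$ contribute at most $256\,\ell\,\nu\ln\nu$ to $\sum\mu_e\rho(e)$. Indeed, the two sides have volumes at most $g$ and $\nu-g$, and
$$g\ln g+(\nu-g)\ln\nu+g\ln(\nu/g)=\nu\ln\nu .$$
Taking $X=V$ proves the lemma. ■

**Proof of Theorem 1.** We pass from weights to a list of trees in the standard way [2, 6]. Let $h=|E|$; we may assume $h\ge2$. Start with $w_e=1$ for all $e$. In each of $N=h\lceil\log_2h\rceil$ rounds, apply Lemma 4 with
$$\mu_e=\frac1{c_e}\Big(\frac1h+\frac{w_e}{\sum_{e'}w_{e'}}\Big),$$
and multiply each $w_e$ by $1+x_e$, where $x_e=\rho(e)/(2\alpha hc_e)$.

The lemma gives $x_e\le1$ and $\sum w_ex_e\le\sum w_e/h$. So at the end every $w_e$ is at most $h\exp(N/h)$. Since $1+x\ge2^x$ on $[0,1]$, the values $x_e$ of an edge sum to at most $3N/h$ over all rounds. Thus $\rho(e)$ averages at most $6\alpha c_e$ over the $N$ trees.

Let $H$ be a connected optimal solution. One of the trees has $\rho(H)\le6\alpha\,c(H)$. Run the algorithm of Figure 1 on every tree and keep the cheapest output. By Theorem 2 it costs $O(\log n\log\log n)\,c(H)$. ■

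## 5 Lower bounds

Both reductions use the fact that, for $\lambda\ge3$, every chosen terminal has degree at least three. A cheap solution therefore has noticeably more edges than vertices.

The Small-Set Expansion Hypothesis is due to Raghavendra and Steurer [16]. By Raghavendra, Steurer and Tulsiani [17] it implies the following. For every $\eta>0$ and integer $M\ge1$ there is a $\delta\in(0,1/M)$ for which it is NP-hard to distinguish two cases for a symmetric stochastic $n\times n$ matrix $P$:

* **Yes:** some set $S$ of size $\delta n$ has $\mathbf 1_S^{\mathsf T}P\mathbf 1_S\ge|S|/2$.
* **No:** every set $S$ with $\delta n/M\le|S|\le M\delta n$ has $\mathbf 1_S^{\mathsf T}P\mathbf 1_S\le\eta|S|$.

**Proof of Theorem 3(i).** Let $K$ be any positive integer, and put $M=2K$ and $d=10\lambda$. We choose $\eta$ small in terms of $K$ and $\lambda$. This determines $\delta$, and we then choose a large constant $W$.

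Make $n$ copies of each index. Join a copy of $u$ to a different vertex that is a copy of $v$ by a unit-cost edge, independently with probability $dP_{uv}/n$. All these vertices are terminals. Join each of them to a new root by $\lambda$ parallel edges of cost $W$. Put $s=\delta n^2$ and $k=\lceil s/300\rceil$.

*Yes case.* Consider the graph induced on the $s$ copies of $S$. With probability $1-o(1)$ it has between $ds/5$ and $ds$ edges. By Markov's inequality, with probability at least $0.9$ its squared degrees sum to at most $11d^2s$.

Split this graph repeatedly along cuts of fewer than $\lambda$ edges. This deletes fewer than $\lambda s=ds/10$ edges, and leaves single vertices and $\lambda$-edge-connected pieces. By the Cauchy–Schwarz inequality, the pieces cover at least $(ds/5)^2/(11d^2s)=s/275$ vertices.

The expected number of cycles of length $j$ is at most $\mathrm{tr}\big((dP)^j\big)\le nd^j$. So, with probability $1-o(1)$, the pieces with at most $W$ vertices cover only $o(s)$ vertices. Buy the other pieces, with $\lambda$ root edges for each. This is a solution of cost at most $ds+\lambda s=11\lambda s$.

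*No case.* Suppose there is a solution of cost at most $Ks$. We may take it to be connected, with all non-root vertices of degree at least two. Let $X$ be the set of these vertices, so $|X|\le Ks$. The solution has at most $Ks/W\le k/2$ root edges. Summing degrees shows that it has at least $|X|+k/4$ edges inside $X$. Hence $X$ carries a spanning forest with at most $Ks/W$ trees, and at least $k/4$ further edges.

For large $W$ there are at most $2^s$ choices for the roots of such a forest. There are at most $4^{Ks+1}$ ordered shapes, and every vertex has expected degree at most $d$ in the random edges. The expected number of such forests is therefore at most $2^s4^{Ks+1}d^{Ks}$.

Fix $X$, and let $\phi_u$ be the fraction of the copies of $u$ that lie in $X$. The vector $\phi$ is a convex combination of indicators of sets of size at most $K\delta n$. Any two such sets lie in a common set of size $M\delta n$, so $\phi^{\mathsf T}P\phi\le\eta M\delta n$. The expected number of edges inside $X$ is thus at most $dK\eta s$.

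Given the forest, the probability of $k/4$ further edges is at most $(1200\,e\,dK\eta)^{s/1200}$, by the Chernoff bound. For small $\eta$, its product with the expected number of forests is $o(1)$.

So with probability $1-o(1)$ the optimum exceeds $Ks$. The gap $K/(11\lambda)$ is arbitrarily large. ■

**Proof of Theorem 3(ii).** Give all edges unit cost and make all vertices terminals. Run the algorithm for every root and every $k$ with $2\le k\le\sqrt n$.

With probability $1-o(1)$ the planted graph has more than $\lambda\sqrt n$ edges. Splitting it as above leaves a $\lambda$-edge-connected piece on some number $k\ge2$ of vertices. A minimal $\lambda$-edge-connected spanning subgraph of this piece has at most $\lambda k$ edges. So one of the instances has optimum at most $\lambda k$.

Now suppose nothing is planted. Put $d=(\ln n)^a$ and $\tau=8\ln d/\ln n$. For $j\le n^{2/3}$ and large $n$, the probability that some $j$ vertices span at least $(1+\tau)j$ edges is at most
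$$\Big(\frac{en}j\Big)^j\Big(\frac{ejd}n\Big)^{(1+\tau)j}\le\big(e^2d\,n^{-\tau/4}\big)^j=(e^2/d)^j .$$
These terms sum to $o(1)$.

A minimal solution with $j$ vertices has at least $j+k/2$ edges. Hence, with probability $1-o(1)$, every solution of every instance costs at least
$$\min\{k/(2\tau),\,n^{2/3}\}=\Omega(k\log n/\log\log n).$$
An algorithm with ratio $o(\log n/\log\log n)$ separates the two cases. ■
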